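# Endpoint inequalities and extremal examples for weighted sums of bounded random variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rio (2015) bounded the right tail of a normalized weighted sum $W$ of independent centered random variables bounded on the right by $\exp(-I_A(x))$, where $A$ is a third order characteristic of the weights and variances. We show how far this bound can be improved when all the levels $x$ are considered together. The supremum of $\mathbb E\exp(I_A(W))$ over Rio's class is finite for every $A>0$. It is equivalent to an explicit multiple of $A^{-3/5}$ as $A\to0$, it tends to $2$ as $A\to\infty$, and it becomes infinite if any factor tending to infinity is inserted. Moreover, for positive nondecreasing $F$, some infinite series in the class has a tail eventually above $\exp(-F)$ if and only if $\int^\infty x^2F(x)^{-2}dx<\infty$.

**Keywords:** Weighted sums; Deviation inequalities; Lower bounds; Kearns-Saul inequality; Moser's inequality.
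**AMS MSC:** 60E15.

## 1 Introduction and previous results

This paper is concerned with the room left for improvement in an inequality of Rio (2015). Consider a finite or infinite sequence of independent random variables such that

$$\mathbb E(X_k)=0,\qquad X_k\le1\ \text{ a.s.},\qquad 0<v_k:=\operatorname{Var}X_k<\infty. \tag{1.1}$$

For positive weights $c_k$, set

$$W=\sum_kc_kX_k,\qquad\text{with the normalization }\ \sum_kc_k^2v_k=1. \tag{1.2}$$

We start with the known bounds. Let $\mu_v$ be the centered law on $\{-v,1\}$. By Bennett (1962), for $u\ge0$,

$$\log\mathbb E\,e^{uX_k}\le\ell_{v_k}(u),\qquad\text{where }\ \ell_v(u)=\log(ve^u+e^{-vu})-\log(1+v), \tag{1.3}$$

with equality if $X_k$ has the law $\mu_{v_k}$. By Hoeffding (1963) and Kearns and Saul (1998),

$$\ell_v(u)\le\frac{vu^2}2\ \text{ if }v\ge1,\qquad \ell_v(u)\le\frac{(1-v^2)u^2}{4\log(1/v)}\ \text{ if }v<1. \tag{1.4}$$

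See also Berend and Kontorovich (2013). Rio (2015) introduced the functions

$$g_v(u)=\frac{\ell_v(u)-vu^2/2}{u^3},\qquad\gamma(v)=6\sup_{u>0}g_v(u)\ \text{ if }v<1,\qquad\gamma(v)=0\ \text{ if }v\ge1.$$

He showed that $\gamma(v)=v(1-v)$ on $[2-\sqrt3,1]$, and he determined $\gamma(v)$ within a factor $2$ for small $v$.

For $A>0$, let $\mathcal W(A)$ be the class of the sums (1.2) with $\sum_kc_k^3\gamma(v_k)\le A$. Rio's Theorem 2.1 gives, for $W$ in $\mathcal W(A)$ and $t,x\ge0$,

$$\log\mathbb E\,e^{tW}\le\sum_k\ell_{v_k}(c_kt)\le h_A(t):=\frac{t^2}2+\frac{At^3}6 \tag{1.5}$$

and

$$\mathbb P(W\ge x)\le e^{-I_A(x)},\qquad I_A(x):=\sup_{t\ge0}\big(tx-h_A(t)\big)=\frac{(1+2Ax)^{3/2}-1-3Ax}{3A^2}. \tag{1.6}$$

The extension from finite sums to series follows from Fatou's lemma. We set $I_A(x)=0$ for $x<0$.

Much work has been devoted to sharpening the Hoeffding and Bennett inequalities at a given level $x$. We refer to Talagrand (1995), Bentkus (2004), Pinelis (2014) and Fan, Grama and Liu (2015) for the missing factors, and to Batzaya, Bayarmagnai and Tegshjargal (2027) for higher moments. The tail of a given sum is described, up to constants, by Montgomery-Smith (1990) for Rademacher series and by Hitczenko and Montgomery-Smith (2001) in general.

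Here we keep the exponent $I_A$ with its exact constants, and we ask at how many levels one sum can come close to (1.6). Integrating (1.6) gives $\mathbb E\,e^{\theta I_A(W)}\le1/(1-\theta)$ for $0<\theta<1$, and nothing at $\theta=1$. The closest earlier result that we know is due to Maurer (2004). He proved that, for Hoeffding's exponent and $n$ identically distributed Bernoulli summands, the moment at $\theta=1$ is of order $\sqrt n$. For Rio's exponent this moment turns out to be bounded independently of the number of summands.

Our guide is an analogy with the critical Sobolev embedding in dimension three. Suppose that the variances $v_k=e^{-L_k}$ are small, and let $w$ be the broken line starting at the origin and passing through the points $(L_1+\dots+L_j,\ c_1+\dots+c_j)$. Then $\int|w'|^3=\sum c_k^3/L_k^2$ is comparable to $\sum c_k^3\gamma(v_k)$. Now, if $w(0)=0$ and $\int_0^\infty|w'|^3\le1$, Hölder's inequality gives $|w(y)|^{3/2}\le y$, which corresponds to (1.6). Moser (1971) proved that $\int_0^\infty\exp(|w(y)|^{3/2}-y)\,dy$ is bounded. The integral $\int_0^\infty|w(y)/y|^3dy$ is bounded as well, a fact which underlies the embeddings of Hansson (1979) and Brezis and Wainger (1980). Our two theorems are counterparts of these statements. Their proofs do not use Moser's theorem, and the exponent $3/5$ has a different origin, namely the threshold variance $2-\sqrt3$.

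The results are stated in Section 2. Sections 3 and 4 give lower bounds on the gap

$$\Delta_v(u)=\gamma(v)/6-g_v(u),$$

for large and for small values of $v$ respectively. In Section 5 we show that (1.5) cannot be accurate at two distant values of $t$, and we prove the upper bounds. Section 6 contains the examples which match them.

## 2 The main results

Throughout, $C$ and $\kappa$ denote positive absolute constants, which may change from line to line. The first result concerns the moment at $\theta=1$.

**Theorem 2.1.** *For $A>0$, let $M(A)=\sup\{\mathbb E\,e^{I_A(W)}:W\in\mathcal W(A)\}$. Then*

$$2\le M(A)\le C\,(1+A^{-3/5}). \tag{2.1}$$

*Furthermore*

$$\lim_{A\to0}A^{3/5}M(A)=\frac{40^{1/5}}{\sqrt{2\pi}}\,J,\qquad\text{where }\ J=\sup_{\tau\ge0}\int_0^\infty e^{-s^3(s-\tau)^2}ds, \tag{2.2}$$

*and*

$$\lim_{A\to\infty}M(A)=2. \tag{2.3}$$

*Finally, for any $A>0$ and any nonnegative Borel function $\omega$ with $\lim_{x\to+\infty}\omega(x)=\infty$,*

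$$\sup_{W\in\mathcal W(A)}\mathbb E\big(\omega(W)\,e^{I_A(W)}\big)=\infty. \tag{2.4}$$

The second result compares $I_A$ with the true exponent $F_W(x)=-\log\mathbb P(W\ge x)$, which may be infinite.

**Theorem 2.2.** *For any $A>0$,*

$$\lim_{R\to\infty}\ \sup_{W\in\mathcal W(A)}\int_R^\infty\Big(\frac{I_A(x)}{F_W(x)}\Big)^2\,\frac{dx}x=\frac94. \tag{2.5}$$

*Moreover, let $F:[1,\infty)\to(0,\infty)$ be nondecreasing. There exists a series $W$ in $\mathcal W(A)$ such that $\mathbb P(W\ge x)\ge e^{-F(x)}$ for all large $x$ if and only if*

$$\int_1^\infty\frac{x^2}{F(x)^2}\,dx<\infty. \tag{2.6}$$

**Remark 2.1.** For $n$ equal weights and a fixed common variance $v<1$, one can take $A$ of order $n^{-1/2}$. The bound (2.1) is then of order $n^{3/10}$, and this order is attained for $v=2-\sqrt3$. All our examples use two-valued variables with $|X_k|\le1$, so a two-sided boundedness assumption would not change the theorems.

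**Remark 2.2.** By (2.5), the levels $x\ge R$ at which $I_A(x)\ge\theta F_W(x)$ form a set of measure at most $(9/4+o(1))\theta^{-2}$ for $dx/x$, as $R\to\infty$, uniformly in $W$. The exponent $I_A(x)$ is of order $x^{3/2}$ at infinity. Yet $x^{3/2}(\log ex)^\alpha$ satisfies (2.6) only for $\alpha>1/2$.

**Remark 2.3.** The upper bounds in these theorems cannot be deduced from any estimate of the envelope $\overline P(x)=\sup_{W\in\mathcal W(A)}\mathbb P(W\ge x)$. Indeed (2.4) implies that $\int_0^\infty\overline P\,d(e^{I_A})=\infty$. Also, Lemma 6.1 with a single term shows that $-\log\overline P(x)\sim I_A(x)$ as $x\to\infty$.

## 3 Lower bound on the gap: large values of $v$

In this section and the next one, $0<v<1$. Set

$$v_*=2-\sqrt3,\qquad L=\log(1/v),\qquad t_0=\frac L{1+v},\qquad z=z(u)=\tanh\frac{L-(1+v)u}2.$$

Let $b=z(0)=(1-v)/(1+v)$, so that $b^2\le1/3$ if and only if $v\ge v_*$. We have $z'=-(1+v)(1-z^2)/2$ and

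$$\ell_v''=\frac{(1+v)^2}4(1-z^2),\qquad\ell_v'''=\frac{(1+v)^3}4z(1-z^2),\qquad\ell_v^{(4)}=\frac{(1+v)^4}8(3z^2-1)(1-z^2). \tag{3.1}$$

In particular $\ell_v'''\le1$, and

$$\ell_v''(u)\le4ve^{(1+v)u},\qquad|\ell_v'''(u)|\le8ve^{(1+v)u}. \tag{3.2}$$

By Taylor's formula,

$$g_v(u)=\frac12\int_0^1(1-r)^2\,\ell_v'''(ru)\,dr. \tag{3.3}$$

Hence $g_v(u)$ is a smooth function of $(v,u)$ up to $u=0$, and $\gamma\le1$.

**Proposition 3.1.** *If $v_*\le v<1$, then $g_v$ attains its maximum at $u_v:=0$, and, with $\gamma=\gamma(v)=v(1-v)$,*

$$\Delta_v(u)\ge\frac{\gamma^3u^2}{40\,(v+2\gamma u)^2}\qquad\text{for any }u\ge0.$$

**Proof.** Let $w=(1-v)u$ and $q(u)=1-\ell_v'''(u)/\ell_v'''(0)$. Assume first that $u\le t_0$, so that $m=1-z/b$ belongs to $[0,1]$. Since $b^2\le1/3$,

$$q(u)=\frac{m\,\big(1-b^2(3-3m+m^2)\big)}{1-b^2}\ge\frac{m}{1-b^2}\;m\Big(1-\frac m3\Big).$$

On $[0,t_0]$ we have $-z'\ge(1+v)(1-b^2)/2$. Therefore

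$$m\ge\frac{(1-b^2)w}{2b^2}\ge\frac32(1-b^2)w\ge w.$$

As $m(1-m/3)$ is increasing on $[0,1]$, we get $q(u)\ge\frac32w^2(1-w/3)$, with $w\le1$.

If $u\ge t_0$, then $q(u)\ge1$. In both cases $q(u)\ge\frac32w^2(1+2w)^{-2}$. Now $\ell_v'''(0)=v(1-v)$ and $\int_0^1r^2(1-r)^2dr=1/30$, so (3.3) yields

$$g_v(0)-g_v(u)\ge\frac{v(1-v)\,w^2}{40\,(1+2w)^2}.$$

This gives the position of the maximum, the value of $\gamma$ and the stated bound. □

## 4 Lower bound on the gap: small values of $v$

Below the threshold $v_*$ the maximum of $g_v$ leaves the origin. We need estimates around this maximum which are uniform in $v$.

**Proposition 4.1.** *For $0<v\le v_*$, the function $g_v$ has a unique maximum point $u_v$ on $[0,\infty)$. The function $v\mapsto u_v$ is continuous on $(0,v_*]$ and vanishes only at $v_*$. Moreover:*

*(a) For any $v\le v_*$ and $u\ge0$, $\ \Delta_v(u)\ge\kappa\,\gamma(v)\,(u-u_v)^2(1+u+u_v)^{-2}$.*

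*(b) As $v\to v_*$ with $v\le v_*$ and $u\to0$, $\ \Delta_v(u)=(1+o(1))\,\gamma(v)^3(u-u_v)^2/(40v^2)$.*

*(c) As $v\to0$, $\ \gamma(v)\sim8/(9L^2)$ and $u_v\sim3L/2$. If in addition $u/u_v\to1$, then*

$$\Delta_v(u)=\big(\tfrac12+o(1)\big)\,\gamma(v)\log^2(u/u_v).$$

**Proof.** Since $\ell_v(2t_0)=(1-v)t_0$, equality holds in (1.4) at $u=2t_0$. Thus $ug_v(u)$ is maximal at $2t_0$, where it equals $\frac v2(L^{-1}\sinh L-1)>0$. Consequently

$$g_v'(2t_0)<0\qquad\text{and}\qquad g_v(u)\le g_v(2t_0)\ \text{ for }u\ge2t_0. \tag{4.1}$$

As in Rio (2015, Lemma 4.2), we consider $\delta(u)=u^4g_v'(u)$. This function satisfies

$$\delta(0)=\delta'(0)=\delta''(0)=0,\qquad\delta''=u\ell_v'''-\ell_v''+v,\qquad\delta'''=u\ell_v^{(4)}.$$

On $[0,2t_0]$ the function $z$ decreases from $b$ to $-b$.

Let $v<v_*$. By (3.1), $\delta'''$ is successively positive, negative and positive on $(0,2t_0)$. Moreover $\delta''(2t_0)=2t_0\ell_v'''(2t_0)<0$. Hence $\delta$ is first strictly convex and then strictly concave on this interval. Since $\delta(2t_0)<0$, it has exactly one zero $u_v$ in $(0,2t_0]$, and $\delta'(u_v)<0$. Note also that $g_v'(0)=\ell_v^{(4)}(0)/24>0$.

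Let $v=v_*$. Then $\delta'''<0$ on $(0,2t_0)$, so that $g_v'<0$ on $(0,2t_0]$. Differentiating (3.1) once more, we find

$$g_v'(0)=0,\qquad g_v''(0)=\frac{\ell_v^{(5)}(0)}{60}=-\frac{\gamma(v)^3}{20v^2}. \tag{4.2}$$

In both cases $g_v'$ has a single zero $u_v$ in $[0,2t_0]$, and $g_v''(u_v)<0$. By (4.1), $u_v$ is the unique maximum point. Its continuity follows from uniqueness and compactness. The function

$$\frac{\Delta_v(u)}{(u-u_v)^2}=-\int_0^1(1-r)\,g_v''\big(u_v+r(u-u_v)\big)\,dr$$

is therefore continuous and positive on $\{0<v\le v_*,\ 0\le u\le2t_0\}$. Together with (4.2), this proves (b). It also proves (a) for $u\le2t_0$ and $v$ in any fixed interval $[v_0,v_*]$.

We now let $v$ tend to $0$. Set $G_v(s)=t_0^2\,g_v(t_0s)$ and $G(s)=(s-1)_+/s^3$. The identity

$$\ell_v(t_0s)=\log\big(1+e^{L(s-1)}\big)-\log(1+v)-vt_0s$$

shows that $G_v\to G$ uniformly on $[1/2,2]$, and uniformly with two derivatives on $[5/4,7/4]$. On $[0,1/2]$, (3.2) and (3.3) give $|G_v|\le2t_0^2\sqrt v\to0$.

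The function $G$ has its unique maximum at $3/2$, with $G(3/2)=4/27$ and $G''(3/2)=-32/81$, and $G''<0$ on $[5/4,7/4]$. This proves (c). It also shows that, for $v$ small enough,

$$G_v(u_v/t_0)-G_v(s)\ge\kappa\,(s-u_v/t_0)^2\qquad\text{on }[0,2],$$

which gives (a) for these $v$ and $u\le2t_0$.

Finally, $\Delta_v(2t_0)/\gamma(v)$ is continuous and positive on $(0,v_*]$, with a positive limit at $0$. By (4.1), $\Delta_v(u)\ge\kappa\gamma(v)$ for $u\ge2t_0$, which completes the proof of (a). □

The two ranges of $v$ can now be put together.

**Corollary 4.2.** *For any $\varepsilon$ in $(0,1)$ there is $K\ge2$ such that, for any $v<1$ and $u\ge0$,*

$$\Delta_v(u)\ge\frac{1-\varepsilon}{40}\cdot\frac{\gamma(v)^3(u-u_v)^2}{\big(v+K\gamma(v)(u+u_v)\big)^2}. \tag{4.3}$$

**Proof.** By Proposition 3.1 we may assume that $v<v_*$. Then $u+u_v\to0$ forces $v\to v_*$ and $u\to0$. By (b), there is $\eta>0$ such that (4.3) holds for every $K$ when $u+u_v\le\eta$. When $u+u_v>\eta$, (a) gives

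$$\Delta_v(u)\ge\kappa(1+1/\eta)^{-2}\,\gamma(v)\,(u-u_v)^2(u+u_v)^{-2},$$

which implies (4.3) for $K$ large enough. □

## 5 The upper bounds

For $W$ in $\mathcal W(A)$ and $t>0$, define

$$D(t)=h_A(t)-\sum_k\ell_{v_k}(c_kt)\ge0,\qquad f(t)=\sqrt{D(t)/t^3}.$$

Then $\mathbb E\,e^{tW-h_A(t)}\le e^{-D(t)}$, with equality for finite sums in which each $X_k$ has the law $\mu_{v_k}$. The following two-point inequalities are the main tool for Theorem 2.1.

**Proposition 5.1.** *Let $\varepsilon$ be in $(0,1)$ and $K$ be as in Corollary 4.2. For any positive $s$ and $t$,*

$$f(s)+f(t)\ge\sqrt{\frac{1-\varepsilon}{40}}\ \frac{A^{3/2}\,|t-s|}{1+KA(s+t)}. \tag{5.1}$$

*Furthermore there are $\eta$ in $(0,\varepsilon]$ and $A_0\ge1$, depending only on $\varepsilon$, such that*

$$f(s)+f(t)\ge(1-\varepsilon)\sqrt{A/2}\ |\log(t/s)|\qquad\text{if }A\ge A_0\text{ and }|\log(t/s)|\le2\eta. \tag{5.2}$$

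**Proof.** By (1.4), the indices with $v_k\ge1$ give nonnegative contributions to $D$, and we discard them. For the other indices, set

$$a_k=c_k^3\gamma(v_k),\qquad\sigma_k^2=c_k^2v_k,\qquad\tau_k=u_{v_k}/c_k,\qquad f_k(t)=\big(c_k^3\Delta_{v_k}(c_kt)\big)^{1/2}.$$

If $a_0:=A-\sum_{k\ge1}a_k$ is positive, we add an index $0$, with $\sigma_0=0$ and $f_0=\sqrt{a_0/6}$. Then $\sum a_k=A$ and $f^2\ge\sum f_k^2$. By Minkowski's inequality,

$$\big(f(s)+f(t)\big)^2\ge\sum_k\big(f_k(s)+f_k(t)\big)^2. \tag{5.3}$$

Let $\beta=\sqrt{(1-\varepsilon)/40}$. For $k\ge1$, (4.3) reads

$$f_k(t)\ge\frac{\beta\,a_k^{3/2}|t-\tau_k|}{\sigma_k^2+Ka_k(t+\tau_k)}.$$

For any $r>0$, the function

$$(s,t)\mapsto\frac{|t-s|}{r+s+t}=\tanh\Big(\frac12\Big|\log\frac{t+r/2}{s+r/2}\Big|\Big)$$

is a distance on $[0,\infty)$. The triangle inequality therefore gives

$$f_k(s)+f_k(t)\ge\beta\,a_k^{3/2}|t-s|/m_k,\qquad\text{where }\ m_k=\sigma_k^2+Ka_k(s+t).$$

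This also holds for $k=0$, since $\beta\le2/\sqrt6$. By Hölder's inequality, $\sum a_k^3/m_k^2\ge A^3/(\sum m_k)^2$. As $\sum m_k\le1+KA(s+t)$, (5.3) implies (5.1).

Next, by Proposition 4.1, there are $v_0<v_*$ and $\eta$ in $(0,\varepsilon]$ such that

$$\Delta_v(u)\ge\tfrac12(1-\varepsilon)\,\gamma(v)\min\big(|\log(u/u_v)|,2\eta\big)^2\qquad\text{for }v\le v_0\text{ and }u>0.$$

Indeed (c) gives this when $u/u_v$ lies in some neighborhood of $1$. Outside this neighborhood, (a) bounds $\Delta_v(u)/\gamma(v)$ from below by a positive constant, and it suffices to take $\eta$ small.

The triangle inequality for the truncated logarithmic distance now yields

$$\big(f_k(s)+f_k(t)\big)^2\ge\tfrac12(1-\varepsilon)\,a_k\log^2(t/s)$$

if $v_k\le v_0$ and $|\log(t/s)|\le2\eta$. Taking $\eta\le1/2$, this is also true for $k=0$. Since $\gamma\le1$, the remaining indices satisfy $\sum a_k\le v_0^{-3/2}\sum\sigma_k^3\le v_0^{-3/2}$. Hence (5.3) implies (5.2), with $A_0=v_0^{-3/2}/\varepsilon$. □

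We will use these inequalities through an elementary observation. Let $\phi$ be a nonnegative function on a nonempty set $S\subset\mathbb R$, and let $\tau'=\inf_{s\in S}(s+\phi(s))$. Then

$$\phi(s)+\phi(t)\ge|t-s|\ \text{ on }S^2\quad\Longrightarrow\quad\phi(t)\ge|t-\tau'|\ \text{ on }S. \tag{5.4}$$

Indeed the hypothesis gives $t-\phi(t)\le\tau'\le t+\phi(t)$.

**Proof of the upper bounds in Theorem 2.1.** We first compare $e^{I_A}$ with mixtures of exponential functions. This device is classical: see Robbins and Siegmund (1970), and Ellis and Newman (1978) for its use at degenerate critical points. Set $y(t)=t\sqrt{1+At}$.

**Lemma 5.2.** *For any real $x$,*

$$e^{I_A(x)}\ge\frac1{\sqrt{2\pi}}\int_0^\infty e^{tx-h_A(t)}dt. \tag{5.5}$$

*For any positive $\varepsilon$ and $R$ there is $B>0$, not depending on $A$, such that*

$$e^{I_A(x)}\le\frac{1+\varepsilon}{\sqrt{2\pi}}\int_{\{y\ge R\}}e^{tx-h_A(t)}\,y(t)\,\frac{dt}t\qquad\text{whenever }I_A(x)>B. \tag{5.6}$$

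**Proof of Lemma 5.2.** Let $t_x\ge0$ be the maximum point of $tx-h_A(t)$. Since $h_A''\ge1$, we have $tx-h_A(t)\le I_A(x)-(t-t_x)^2/2$ for $t\ge0$, which gives (5.5).

Now let $x>0$ and $y_x=y(t_x)$. Then $I_A(x)=t_x^2/2+At_x^3/3\le y_x^2/2$, so $y_x$ is large when $I_A(x)$ is large. Choose $Z$ such that $(1+\varepsilon)\int_{-Z}^Ze^{-\xi^2/2}d\xi>\sqrt{2\pi}$, and put $t=t_x(1+\xi/y_x)$ with $|\xi|\le Z$. If $y_x\ge\max(2Z,3R)$, then $t\ge t_x/2$ and $y(t)\ge R$. The integral in (5.6) is then at least

$$e^{I_A(x)}\int_{-Z}^Ze^{-\xi^2/2-\alpha\xi^3/6}\sqrt{1+\alpha\xi}\,d\xi,\qquad\text{where }\ \alpha=\frac A{(1+At_x)^{3/2}}\le\frac1{y_x}.$$

This proves (5.6) for $B$ large enough. □

Let $\nu$ be the measure $e^{-D(t)}y(t)\,dt/t$ on $(0,\infty)$. By (5.6) and Fubini's theorem,

$$\mathbb E\,e^{I_A(W)}\le\mathbb E\big(e^{I_A(W)}\mathbf 1_{I_A(W)\le B}\big)+\frac{1+\varepsilon}{\sqrt{2\pi}}\ \nu(\{y\ge R\}). \tag{5.7}$$

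**Lemma 5.3.** *Let $p(t)=A^3t^5/(1+At)^2$. For each $W$ in $\mathcal W(A)$ there is $\tau>0$ such that, for any $N\ge0$ and $\eta$ in $(0,1]$,*

$$\nu\big(\{t:p(t)\ge N,\ |\log(t/\tau)|\ge\eta\}\big)\le\int_N^\infty e^{-\kappa\eta^2r}\big(A^{-3/5}r^{1/5}+r^{1/2}\big)\frac{dr}r \tag{5.8}$$

*and*

$$\nu\big(\{t:|\log(t/\tau)|\le1\}\big)\le C+CA^{-3/5}\min\big(1,p(\tau)^{-3/10}\big). \tag{5.9}$$

**Proof of Lemma 5.3.** From (5.1) with $\varepsilon=1/2$,

$$f(s)+f(t)\ge\kappa\sqrt A\ \frac{At}{1+At}\ \frac{|t-s|}{t+s}.$$

Let $s$ run through a minimizing sequence for $f$ which converges to some $\tau$ in $[0,\infty]$. The limit of the left side is at most $2f(t)$. Hence

$$D(t)\ge\kappa\,p(t)\min\big(1,\log^2(t/\tau)\big)\qquad\text{for any }t>0. \tag{5.10}$$

If $\tau$ is $0$ or $\infty$, the minimum equals $1$, and (5.10) remains true with $\tau=1$.

Considering separately the cases $At\le1$ and $At\ge1$, we get

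$$y\le3\big(A^{-3/5}p^{1/5}+p^{1/2}\big). \tag{5.11}$$

Moreover $3\le tp'(t)/p(t)\le5$. The change of variable $r=p(t)$ now gives (5.8).

On the set in (5.9), $p(t)/p(\tau)$ lies in $[e^{-5},e^5]$. Integrating with respect to $\log t$, we see that the measure of this set is at most

$$C\big(A^{-3/5}p(\tau)^{1/5}+p(\tau)^{1/2}\big)\min\big(1,p(\tau)^{-1/2}\big),$$

which implies (5.9). □

With $N=0$ and $\eta=1$, Lemma 5.3 shows that the total mass of $\nu$ is at most $C(1+A^{-3/5})$. The upper bound in (2.1) follows from (5.7) with $\varepsilon=R=1$.

*Small values of $A$.* Let $T=(40/A^3)^{1/5}$, and note that $AT\to0$ as $A\to0$. Fix $\varepsilon$ in $(0,1)$ and $S\ge1$. If $AST\le1$, then $p(ST)\ge10S^5$. The set in (5.9) then meets $(ST,\infty)$ only if $p(\tau)\ge10e^{-5}S^5$. Hence Lemma 5.3 gives

$$\nu\big((ST,\infty)\big)\le C+\theta(S)\,T,$$

where $\theta(S)$ depends only on $S$ and tends to $0$ as $S\to\infty$.

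For $A$ small enough, (5.1) gives $f(s)+f(t)\ge(1-\varepsilon)T^{-5/2}|t-s|$ on $(0,ST]^2$. By (5.4), there is $\tau'\ge0$ such that $D(t)\ge(1-\varepsilon)^2T^{-5}t^3(t-\tau')^2$ on $(0,ST]$. Therefore

$$\nu\big((0,ST]\big)\le\sqrt{1+AST}\ (1-\varepsilon)^{-2/5}\,TJ.$$

These estimates are uniform in $W$. We insert them in (5.7) with $R=1$, and let $A\to0$, then $S\to\infty$ and $\varepsilon\to0$. This gives $\limsup M(A)/T\le J/\sqrt{2\pi}$, which is the upper bound in (2.2).

*Large values of $A$.* Fix $\varepsilon$ in $(0,1)$, take $\eta$ and $A_0$ as in (5.2), and let $A\ge A_0$. Choose $N\ge1$, independent of $A$, such that the right side of (5.8) is at most $\varepsilon$. By (5.11), there is $R$, independent of $A$, such that $y\ge R$ implies $p\ge N$.

Let $U=\{t:|\log(t/\tau)|\le\eta\}$. By (5.2) and (5.4), applied in the variable $\log t$, there is $\tau'>0$ such that

$$D(t)\ge\tfrac12(1-\varepsilon)^2e^{-3\eta}A\tau^3\log^2(t/\tau')\qquad\text{on }U.$$

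If $t$ is in $U$ and $p(t)\ge1$, then $At^3\ge1$. Hence $At\ge A^{2/3}$ and $y(t)^2\le(1+A^{-2/3})e^{3\eta}A\tau^3$. A Gaussian integration now gives

$$\nu(\{y\ge R\})\le\varepsilon+\sqrt{2\pi}\ \frac{e^{3\varepsilon}\sqrt{1+A^{-2/3}}}{1-\varepsilon}.$$

Finally $I_A(x)\le\sup_{t\ge0}(tx-At^3/6)\le x^{3/2}A^{-1/2}$ for $x\ge0$. By Chebyshev's inequality at the level $A^{1/4}$, the first term on the right of (5.7) is at most $\exp(A^{-1/8})+e^BA^{-1/2}$. Letting $A\to\infty$ and then $\varepsilon\to0$, we obtain $\limsup M(A)\le2$. □

**Proof of the upper bound in (2.5) and of the necessity of (2.6).** Let $e(v)=\int_1^\infty\ell_v''(u)u^{-2}du$. Since $\int_0^\infty\ell_v''=1$, (3.2) gives $e(v)\le4v^{1-\theta}+(\theta t_0)^{-2}$ for any $\theta$ in $(0,1)$. Fix $\varepsilon>0$. By Proposition 4.1(c), there is $v_0$ in $(0,1)$ such that

$$e(v)\le(9/8+\varepsilon)\gamma(v)\qquad\text{for }v<v_0.$$

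By (3.2) and (1.4), there is a constant $K_1$ such that $\ell_v''\le K_1v$ on $[0,1]$ for $v<v_0$, and $\ell_v(u)\le K_1vu^2/2$ on $[0,\infty)$ for $v\ge v_0$. Set $s_0=K_1/(\varepsilon A)$, $x_0=K_1s_0$, and

$$\psi(s)=K_1\mathbf 1_{s\ge s_0}+\sum_{k:\,v_k<v_0}c_k^2\,\ell_{v_k}''(c_ks)\,\mathbf 1_{c_ks\ge1},\qquad\Psi(t)=\int_0^t(t-s)\psi(s)\,ds.$$

Then $\int_0^\infty\psi(s)s^{-2}ds\le(9/8+2\varepsilon)A$, and

$$\log\mathbb E\,e^{tW}\le\tfrac12K_1\big(t^2-(t-s_0)_+^2\big)+\Psi(t)\le x_0t+\Psi(t).$$

The function $\Psi'$ is continuous, nondecreasing and unbounded, and it vanishes at $0$. Its generalized inverse $\zeta$ maps the Lebesgue measure on $(0,\infty)$ to $\psi(s)ds$. By Markov's inequality, for $x>0$,

$$F_W(x_0+x)\ge\Psi^*(x):=\sup_{t\ge0}\big(tx-\Psi(t)\big)=\int_0^x\zeta(r)\,dr.$$

We now apply the Hardy inequality with negative exponent of Knopp (1928), whose short proof we include. By Hölder's inequality,

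$$\Big(\frac23x^{3/2}\Big)^3=\Big(\int_0^x\sqrt r\,dr\Big)^3\le\Psi^*(x)^2\int_0^xr^{3/2}\zeta(r)^{-2}dr.$$

Hence, by Fubini's theorem,

$$\int_0^\infty\frac{x^2\,dx}{F_W(x_0+x)^2}\le\frac{27}8\int_0^\infty x^{-5/2}\int_0^x\frac{r^{3/2}}{\zeta(r)^2}\,dr\,dx=\frac94\int_0^\infty\frac{dr}{\zeta(r)^2}\le\frac94\Big(\frac98+2\varepsilon\Big)A.$$

This proves the necessity of (2.6). The number $x_0$ does not depend on $W$, and

$$I_A(x)^2\sim\frac{8x^3}{9A}\qquad\text{as }x\to\infty. \tag{5.12}$$

The upper bound in (2.5) follows by letting $R\to\infty$ and then $\varepsilon\to0$. □

## 6 The examples

In this section we construct the sums which give all the lower bounds. A symmetric sign has the law $\mu_1$, and $\gamma(1)=0$. Such signs can therefore be used to complete the variance to $1$ without changing $\sum c_k^3\gamma(v_k)$.

**Binomial sums near the threshold: the lower bound in (2.2).** Fix $\tau\ge0$ and let $A\to0$. Set $T=(40/A^3)^{1/5}$ and $\lambda=ATv_*/\gamma(v_*)$, so that $\lambda\to0$. By Proposition 4.1 we can choose $v\le v_*$ with $u_v=\lambda\tau$, and then $v\to v_*$. Let

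$$n=\big\lceil\gamma(v)^2v^{-3}A^{-2}\big\rceil,\qquad c=(nv)^{-1/2},\qquad W=c\,(X_1+\dots+X_n),$$

where the $X_k$ have the law $\mu_v$. The number $A'=nc^3\gamma(v)=c\gamma(v)/v$ satisfies $0\le A-A'=O(A^3)$. Thus $W$ belongs to $\mathcal W(A)$, and $cT\sim\lambda$. By Proposition 4.1(b), for any fixed $s>0$,

$$D(Ts)=(Ts)^3\Big(\frac{A-A'}6+\frac cv\,\Delta_v(cTs)\Big)\longrightarrow s^3(s-\tau)^2.$$

From (5.5) and Fatou's lemma,

$$\liminf_{A\to0}\frac{M(A)}T\ge\frac1{\sqrt{2\pi}}\int_0^\infty e^{-s^3(s-\tau)^2}ds.$$

Taking the supremum over $\tau$ completes the proof of (2.2). In view of (2.1), it also shows that $J$ is finite. □

**One rare jump: the lower bound $M(A)\ge2$, and (2.4).** Fix $A$ and let $v\to0$. Set $c=(A/\gamma(v))^{1/3}$, $t=u_v/c$ and $n=\lceil t^5\rceil$. By Proposition 4.1(c), $c^2v\to0$ and $t\to\infty$. Let

$$W=cX+\sqrt{(1-c^2v)/n}\ (Y_1+\dots+Y_n),$$

where $X$ has the law $\mu_v$ and the $Y_k$ are symmetric signs, all independent. Then $W$ belongs to $\mathcal W(A)$.

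The summand $cX$ contributes nothing to $D(t)$, because $ct=u_v$. Since $\log\cosh r\ge r^2/2-r^4/12$, we get $D(t)\le t^4/(12n)\to0$. Now $I_A(x)\ge tx-h_A(t)$. Hence, for any fixed $R>0$,

$$\mathbb E\big(e^{I_A(W)}\mathbf 1_{W\ge R}\big)\ge e^{-D(t)}-e^{tR-h_A(t)}\longrightarrow1.$$

The supremum in (2.4) is therefore at least $\inf_{x\ge R}\omega(x)$. Also $\mathbb P(W<R)\ge1-R^{-2}$, so that $M(A)\ge2-R^{-2}$. Letting $R\to\infty$ completes the proof of Theorem 2.1. □

The examples for Theorem 2.2 are made of rare jumps at many scales.

**Lemma 6.1.** *Let $0<H<9A/8$. There is $\eta>0$ with the following property. For any finite or infinite sequences $d_k>0$ and $L_k\ge1$ such that*

$$\sum_kd_k^3L_k^{-2}\le H\qquad\text{and}\qquad\sum_kL_k^2e^{-L_k}\le\eta,$$

*some $W$ in $\mathcal W(A)$ satisfies $F_W(d_1+\dots+d_j)\le L_1+\dots+L_j+\log4$ for every $j$.*

**Proof.** Let $v_k=e^{-L_k}$. Then $\sum v_k\le\eta$ and $d_k\le H^{1/3}L_k^{2/3}$. Since $A/H>8/9$, Proposition 4.1(c) shows that, for $\eta$ small enough,

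$$\gamma(v_k)\le\frac A{HL_k^2},\qquad\sum_kd_kv_k\le\frac12,\qquad\sum_kd_k^2v_k\le\frac34,\qquad\prod_k(1+v_k)\le2.$$

Let $W=\sigma Y+\sum_kd_kX_k$, where $Y$ is a symmetric sign, $X_k$ has the law $\mu_{v_k}$, these variables are independent, and $\sigma=(1-\sum d_k^2v_k)^{1/2}\ge1/2$. Then $W$ belongs to $\mathcal W(A)$.

On the event $\{Y=X_1=\dots=X_j=1\}$ we have $W\ge d_1+\dots+d_j$, because $X_k\ge-v_k$ for $k>j$. This event has probability at least $v_1\cdots v_j/4$. □

**Geometric scales: the lower bound in (2.5).** Fix $H$ in $(0,9A/8)$, $r>1$ and an integer $m\ge2$. For $1\le k\le m$, set

$$L_k=Nr^{3k},\qquad d_k=(H/m)^{1/3}L_k^{2/3},\qquad x_k=d_1+\dots+d_k.$$

For $N\ge2$ large enough, Lemma 6.1 provides $W$ in $\mathcal W(A)$ with $F_W(x_j)\le L_j/(1-r^{-3})$. Since $x_{j-1}=d_j(1-r^{2-2j})/(r^2-1)$,

$$\int_{x_1}^{x_m}\frac{x^2\,dx}{F_W(x)^2}\ge\sum_{j=2}^m\frac{d_j\,x_{j-1}^2}{F_W(x_j)^2}\ge\Big(\frac{1-r^{-3}}{r^2-1}\Big)^2\,\frac Hm\sum_{j=2}^m\big(1-r^{2-2j}\big)^2.$$

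Now $x_1\to\infty$ as $N\to\infty$. By (5.12), for every $R$ the supremum in (2.5) is at least $8/(9A)$ times the right side above. We let $m\to\infty$, then $r\downarrow1$ and $H\uparrow9A/8$. The resulting lower bound is $(3/2)^2=9/4$. □

**A series with a prescribed tail: the sufficiency of (2.6).** Let $F_j=F(2^j)$. Since $F$ is nondecreasing, (2.6) implies that $\sum_j8^jF_j^{-2}<\infty$. For $k\ge1$, set

$$L_k=\tfrac14\inf_{j\ge k}2^{k-j}F_j,\qquad d_k=2^{k+1}.$$

Then $L_1+\dots+L_j\le F_j/2$, and

$$\sum_k8^kL_k^{-2}\le16\sum_k\sum_{j\ge k}2^k4^jF_j^{-2}\le32\sum_j8^jF_j^{-2}<\infty.$$

In particular $L_k\ge2^k$ for large $k$. Hence, if $k_0$ is large enough, Lemma 6.1 applies with $H=A$ to the terms of index $k\ge k_0$. The resulting series $W$ satisfies, for $j$ large and $2^j\le x\le2^{j+1}$,

$$F_W(x)\le\tfrac12F_j+\log4\le F_j\le F(x).$$

This completes the proof of Theorem 2.2. □
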